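# Limits of linear attack diagnosis in distributed optimal coordination: filter order versus number of residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much optimality undetected sensor attacks can take from a two-layer distributed optimal coordination scheme. Each subsystem passes its reported tracking error through a linear filter with $d$ states and compares $r$ residuals with time-varying thresholds. The true tracking errors are assumed to obey an energy bound and an amplitude bound, and no false alarms are allowed within these bounds. The attacker can read the tracking errors of the channels it corrupts. For strongly convex quadratic costs, the least worst-case mean-square loss that such monitors can guarantee is
$$(1+o(1))\,\frac{\Gamma}{d\,(1-r^{-2/d})}$$
as $d,r\to\infty$ in any manner. The constant $\Gamma$ is a weighted squared $H_2$ norm for one attacked channel, and the frequency integral of a semidefinite program for several colluding channels. For twice continuously differentiable, strongly convex costs with bounded Hessians, the same lower bound holds, with an upper bound of the same order. Hence no finite bank of linear residuals removes harmful stealthy attacks, and separately tested residuals help only logarithmically. One energy integrator per subsystem, in contrast, gives zero loss.

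## 1 Introduction

In distributed optimal coordination (DOC), a network of physical plants must agree on an output that minimizes the sum of their private costs. When the optimization runs in a cyber layer fed by transmitted measurements, a corrupted measurement changes the commands of every plant. A standard defense filters the data into residuals and raises an alarm when a residual exceeds the largest value that healthy operation could produce [2].

An and Yang [1] apply this defense to a two-layer DOC architecture. Their thresholds come from an energy bound and a prescribed-performance bound on the tracking error. They argue that one residual leaves room for stealthy attacks, and they add a second, coupled residual to exclude them. This step suggests the question of the present paper: *how many residuals are enough, and what does each additional residual or filter state buy?*

The impact of stealthy attacks has been quantified through reachable sets [3], relative entropy [4] and output-to-output gains [5,6], and a gain of the last kind has been applied to distributed gradient descent [7]. The work closest to our setting is [8]. It treats a pointwise test on one innovation signal, shows that excluding false alarms prevents its error bound under attack from falling below the nominal one, and tunes the observer gain. Banks of dissipativity-based detectors are considered in [9]. These works evaluate or tune a given detector structure, or leave the detector unrestricted. To our knowledge, the optimum over all linear monitors of a given size has not been determined, even in order of magnitude.

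We consider smooth strongly convex costs, tracking errors that stay in the healthy set of [1], and local linear monitors without false alarms. There are three contributions.

The first is a lower bound for all such monitors. For large $d$ and $r$, some small-amplitude attack remains undetected forever and causes a loss of at least $(1-o(1))\Gamma/\kappa(d,r)$, where
$$\kappa(d,r)=d\,(1-r^{-2/d}),\qquad \kappa(d,\infty)=d .$$
The case $r=\infty$ covers time-varying filters with any closed acceptance region. The bound also shows that the guarantee claimed in [1] for undetectable attacks fails in this setting (Remark 3).

The second is a matching design. It attains the constant $\Gamma$ for quadratic costs. For the other costs it attains the same order, with a constant that tends to $\Gamma$ as the limiting amplitude bound tends to zero. The best loss is thus of order $1/d$ when the filter state is tested jointly, but at least of order $1/\ln r$ with $r$ separate tests, however large the filter is.

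The third is an exact account of collusion in these asymptotics. The constant $\Gamma$ includes the attacker's freedom to correlate channels that are monitored separately. For the vehicle network of [1], with the gain used in Section 7, this freedom more than doubles the constant.

Several tools are borrowed. Gaussian correlation inequalities were used to satisfy many symmetric constraints at once by Gluskin [10] and Giannopoulos [11], and we use Royen's inequality [12] in that way. The factor $1-r^{-2/d}$ is familiar from Gaussian source coding and sphere covering [13]. The filters use Takenaka–Malmquist bases [14], and their conservation law has a counterpart in system identification [15].

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, the conjugate transpose of a matrix is marked by $*$, and $\mathrm i=\sqrt{-1}$. For a signal $u$,
$$\|u\|_\infty=\sup_t\|u(t)\|,\qquad \|u\|_P^2=\limsup_{t\to\infty}\frac1t\int_0^t\|u\|^2 .$$
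For a stable transfer matrix $G$, $Gu$ is the zero-state response and $\|G\|_\infty$ is the $H_\infty$ norm. A Gaussian vector is *isotropic with variance $\sigma^2$* on a Euclidean space if its coordinates in an orthonormal basis are independent $N(0,\sigma^2)$. The graph Laplacian is $\mathcal L$, and $L=\mathcal L\otimes I_m$.

Elementary bounds on $1-e^{-x}$ give
$$\tfrac12\min\{d,2\ln r\}\le\kappa(d,r)\le\min\{d,2\ln r\},\qquad \kappa(d,r)\ge 2\ln r\Big(1-\frac{\ln r}{d}\Big), \tag{1}$$
the last for finite $r$. By concavity, for $d'\ge d$ and $1<r\le r'<\infty$,
$$\kappa(d',r')\le \frac{d'}{d}\,\frac{\ln r'}{\ln r}\,\kappa(d,r). \tag{2}$$

### 2.2 Gaussian and trigonometric inequalities

**Lemma 1.** Let $0<\varepsilon<1$.

(a) (Royen [12].) If $u$ is a centered Gaussian vector and $K_1,\dots,K_n$ are symmetric convex Borel sets, then $\mathbb P(u\in\bigcap_i K_i)\ge\prod_i\mathbb P(u\in K_i)$.

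(b) If $Q=\sum_i\lambda_iZ_i^2$, with independent standard normal $Z_i$ and $0\le\lambda_i\le\bar\lambda$, then
$$\mathbb P\big(Q\le(1-\varepsilon)\mathbb EQ\big)\le \exp\big(-\varepsilon^2\,\mathbb EQ/(4\bar\lambda)\big).$$

(c) If $\nu$ is uniform on the unit sphere of $\mathbb R^p$, $p\ge3$, and $0\le c\le1$, then
$$p^{-1}(1-c^2)^{(p-1)/2}\le\mathbb P(|\nu_1|\ge c)\le(1-c^2)^{(p-1)/2}.$$

(d) Let $u$ be a vector trigonometric polynomial with angular frequencies at most $\Omega$. On any grid of spacing at most $\varepsilon/\Omega$ over one period, $\max\|u\|\ge(1-\varepsilon)\|u\|_\infty$.

**Proof.** For (b), apply Markov's inequality to $\mathbb Ee^{-sQ}\le\exp(-s\,\mathbb EQ+s^2\bar\lambda\,\mathbb EQ)$ with $s=\varepsilon/(2\bar\lambda)$.

For (c), put $a=(p-1)/2$ and $x=1-c^2$. Since $1-\nu_1^2$ has the law $\mathrm{Beta}(a,\frac12)$, the probability equals
$$x^a\,\frac{\int_0^1s^{a-1}(1-xs)^{-1/2}ds}{\int_0^1s^{a-1}(1-s)^{-1/2}ds}.$$
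The numerator lies between $1/a$ and the denominator, and the denominator is at most $2$.

Part (d) follows from Bernstein's inequality $\|\dot u\|_\infty\le\Omega\|u\|_\infty$. ∎

## 3 DOC architecture and linear monitors

There are $N\ge2$ subsystems. Subsystem $j$ has physical output $x_1^{(j)}\in\mathbb R^m$, command $y_r^{(j)}$ and cost $g^{(j)}$. It reports $y^{(j)}=x_1^{(j)}+a^{(j)}$, where $a^{(j)}$ is the attack. With $g(y_r)=\sum_jg^{(j)}(y_r^{(j)})$ and $\eta>0$, the optimization module of [1] is
$$\dot y_r=-\nabla g(y_r)-Lv-(1+\eta)Ly,\qquad \dot v=Ly. \tag{3}$$
The true and reported tracking errors are
$$z=x_1-y_r,\qquad w=y-y_r=z+a .$$
The healthy set $\Delta^{(j)}$ consists of the continuous signals $z$ such that, for all $t\ge0$,
$$\frac{\|z(t)\|^2}{2c^{(j)}}+\int_0^t\|z\|^2\le E_j,\qquad \|z(t)\|\le\delta^{(j)}(t). \tag{4}$$
Here $c^{(j)},E_j>0$, and $\delta^{(j)}$ decreases to a floor $k_b>0$.

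**Assumption 1.** Each $g^{(j)}$ is $C^2$, with $\mu I\preceq\nabla^2g^{(j)}\preceq\ell I$ for some $0<\mu\le\ell$.

**Assumption 2.** The graph is undirected and connected.

**Assumption 3.** The physical layer keeps $z^{(j)}\in\Delta^{(j)}$, with or without attacks. The attacker acts on a given nonempty set $\mathbf N_a$ of channels. It can read $z^{(j)}$ on these channels, so it can make $w_a=(w^{(j)})_{j\in\mathbf N_a}$ any locally bounded measurable signal.

**Remark 1.** The bounds (4) are those of [1, Lemma 3], and [1, Theorem 2] uses them under attack as well. Here they are a hypothesis on the physical layer, and no particular controller is analyzed. The extra differentiability imposed on healthy signals in [1] does not affect our results.

A **$(d,r)$-monitor** at subsystem $j$ is a filter with $r$ analytical redundancy relations (ARRs):
$$\dot\xi=A\xi+Bw^{(j)},\qquad \xi(0)=0\in\mathbb R^d, \tag{5}$$
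$$\|C_i\xi(t)+D_iw^{(j)}(t)\|\le\theta_i(t),\qquad i=1,\dots,r. \tag{6}$$
Each residual lies in $\mathbb R^m$. The matrices are constant, $A$ need not be stable, and the thresholds are arbitrary functions of time.

A **$(d,\infty)$-monitor** may have piecewise continuous matrices $A(t),B(t)$. It replaces (6) by $(\xi(t),w^{(j)}(t))\in\mathcal K(t)$, with arbitrary closed sets $\mathcal K(t)$.

A monitor is **sound** if every input in $\Delta^{(j)}$ satisfies its relations at all times. An attack is **undetectable** if no relation is ever violated.

**Remark 2.** For a quadratic cost with Hessian $H_j$, the double coupling residuals of [1, (28)–(29)] obey
$$\dot e_r=-H_je_r-(1+\eta)\mathcal L_{jj}(e_r+w^{(j)}),\qquad \dot e_v=-\mathcal L_{jj}(e_v-e_r-w^{(j)}).$$
Started at zero and equipped with the adaptive thresholds of [1], they form a sound $(2m,2)$-monitor.

Let $y^\star$ minimize $\sum_jg^{(j)}$, and put $y^*=1_N\otimes y^\star$. Since $z\in L_2$, the **loss** can be written in two ways:
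$$J=\|x_1-y^*\|_P^2=\|y_r-y^*\|_P^2 .$$

**Objective of this paper:** Determine
$$J^*(d,r)=\inf_{\text{sound }(d,r)\text{-monitors}}\ \ \sup_{\text{undetectable attacks}}J,$$
where each subsystem may have a different monitor.

Let $H=\nabla^2g(y^*)$, and let $I_a$ consist of the block columns of the identity indexed by $\mathbf N_a$. The linearization of (3), from $w_a$ to $y_r-y^*$, is
$$G(s)=-\big[s^2I+s(H+(1+\eta)L)+L^2\big]^{-1}\big[(1+\eta)sL+L^2\big]I_a .$$
With $G$ evaluated at $\mathrm i\omega$, and with Hermitian $\Phi$ and $\Lambda_j$, define
$$\begin{aligned}\gamma(\omega)&=\max\big\{\operatorname{tr}(G\Phi G^*):\ \Phi\succeq0,\ \Phi_{jj}=E_jI_m\text{ for }j\in\mathbf N_a\big\}\\&=\inf\Big\{\sum_{j\in\mathbf N_a}E_j\operatorname{tr}\Lambda_j:\ \operatorname{diag}(\Lambda_j)\succeq G^*G\Big\}.\end{aligned} \tag{7}$$
The two values agree by semidefinite duality, because $\Phi=\operatorname{diag}(E_jI_m)$ is strictly feasible. Put
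$$\Gamma=\frac1\pi\int_0^\infty\gamma(\omega)\,d\omega,\qquad E_a=\sum_{j\in\mathbf N_a}E_j .$$
For a single attacked channel $j$, $\Gamma=E_j\|G\|_{H_2}^2$.

The next lemma, proved in Appendix I, controls the linearization error.

**Lemma 2.** Under Assumptions 1–3, $G$ is stable, strictly proper and nonzero. Hence $\gamma$ is continuous and $0<\Gamma<\infty$. Let $\dot q=-q+w_a$ with $q(0)=0$, and suppose that $\bar q=\limsup_{t\to\infty}\max_j\|q^{(j)}(t)\|$ is finite. Then
$$\|y_r-y^*-Gw_a\|_P\le\varpi(\bar q)\,\|q\|_P . \tag{8}$$
Here $\varpi$ is a bounded nondecreasing function that depends only on the costs, the graph and $\eta$. It tends to $0$ at $0$, and it vanishes identically for quadratic costs.

## 4 Undetectable attacks against linear monitors

The following theorem is proved in Appendix II.

**Theorem 1.** Let Assumptions 1–3 hold. For all $\varepsilon_0,b_0>0$ there is $n_0$ with the following property. If $d\ge n_0$ and $n_0\le r\le\infty$, then any sound $(d,r)$-monitors admit an undetectable attack with
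$$J\ge(1-\varepsilon_0)\frac{\Gamma}{\kappa(d,r)},\qquad \|w^{(j)}\|_\infty\le b_0\quad(j\in\mathbf N_a).$$
For finite $r$, the signal $w_a$ is zero on an initial interval and a periodic sum of sinusoids afterwards.

Every $(d,r)$-monitor is also a $(d',\infty)$-monitor for $d'\ge d$. Therefore $J^*(d,r)>0$ for **all** $d$ and $r$.

The attack is selected from Gaussian signals of a long period $T$. Each channel has a flat spectrum, and the cross-spectrum maximizes (7). Such a signal will usually trigger an alarm. However, the probability of no alarm decays in $T$ at an arbitrarily small exponential rate, while the probability of too little damage decays at a fixed rate. Some realization is therefore both undetected and harmful.

**Remark 3.** Lemma 6 and Theorem 3 of [1] state that undetectable attacks have finite energy and preserve optimal consensus. By Remark 2 and Theorem 1, these statements fail under Assumptions 1–3, already for quadratic costs. One source of the discrepancy is [1, Lemma 4(c)], whose proof uses one maximizing healthy signal for all times. The threshold is a supremum taken separately at each $t$, and a healthy signal may spend its energy just before $t$. Since $k_b>0$, the thresholds do not tend to zero.

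## 5 Design of asymptotically optimal monitors

### 5.1 Detection filter

For $\omega\ge0$, write $\vartheta=2\arctan\omega$, so that $d\vartheta=2\,d\omega/(1+\omega^2)$. The following lemma is proved in Appendix III.

**Lemma 3.** Let $\Lambda$ be a step function on $[0,\pi]$ whose values are Hermitian positive semidefinite $m\times m$ matrices. Let $\tau>\frac1\pi\int_0^\pi\operatorname{tr}\Lambda$. For all large $p$ there is a real, stable, strictly proper filter $F$, with $p$ outputs and at most $p-m$ states, such that
$$\|(Fw)(t)\|^2\le\int_0^t\|w\|^2\quad\text{for all }w,t, \tag{9}$$
$$F(\mathrm i\omega)^*F(\mathrm i\omega)\succeq\frac p\tau\,\frac{2}{1+\omega^2}\,\Lambda(\vartheta)\quad\text{for all }\omega\ge0. \tag{10}$$

**Remark 4.** Inequality (9) forces $\frac1\pi\int_0^\infty\operatorname{tr}F^*F\,d\omega\le p$. The total sensitivity of the filter is thus limited, and Lemma 3 distributes almost all of it over frequencies and directions in a prescribed way.

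### 5.2 Decision logic

The next lemma is a random covering argument of the classical kind [13].

**Lemma 4.** Let $0<\varepsilon<1$, let $d$ and $r<\infty$ be large enough, and put $p=\min\{d,\lfloor(\ln r)^2\rfloor\}$. There are unit vectors $\nu_1,\dots,\nu_{r-1}\in\mathbb R^p$ such that
$$\max_i(\nu_i^Te)^2\ge(1-\varepsilon)^4\,\frac{\kappa(d,r)}{p}\,\|e\|^2\qquad\text{for all }e\in\mathbb R^p .$$

**Proof.** Put $c^2=1-r^{-2(1-\varepsilon)/p}$. By concavity and (1), for large $d$ and $r$,
$$c^2\ge(1-\varepsilon)\frac{\kappa(p,r)}p\ge(1-\varepsilon)^2\frac{\kappa(d,r)}p\ge\frac1p .$$
Take an $\varepsilon c$-net of the unit sphere with at most $(3\sqrt p/\varepsilon)^p$ points. Draw the $\nu_i$ independently and uniformly. By Lemma 1(c), each net point $e$ satisfies $|\nu_i^Te|\ge c$ with probability at least $r^{\varepsilon-1}/p$. The probability that some net point fails for every $i$ is at most
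$$(3\sqrt p/\varepsilon)^p\exp\big(-(r-1)r^{\varepsilon-1}/p\big).$$
This is below $1$ for large $r$, because $p\le(\ln r)^2$. For a successful draw, $\max_i|\nu_i^Te|\ge(1-\varepsilon)c$ on the whole sphere. ∎

### 5.3 Loss analysis

Write $\varpi_b=\varpi(k_b)$ and
$$\Gamma_b=(1+\sqrt{\varpi_b})^2\big(\Gamma+\tfrac12\varpi_b\,mE_a\big).$$
Then $\Gamma_b=\Gamma$ for quadratic costs. In general, $\Gamma_b$ is bounded in $k_b$ and tends to $\Gamma$ as $k_b\to0$.

**Theorem 2.** Let Assumptions 1–3 hold. For every $\varepsilon_0>0$ there is $n_0$ with the following property. If $d\ge n_0$ and $n_0\le r\le\infty$, there are sound $(d,r)$-monitors with stable time-invariant filters such that every undetectable attack satisfies
$$J\le(1+\varepsilon_0)\frac{\Gamma_b}{\kappa(d,r)} .$$

**Proof.** Fix $0<\varepsilon<1$.

*Step 1: filters.* Let $\hat G$ be $G$ stacked on top of $\sqrt{\varpi_b}\,(1+s)^{-1}I$. Every feasible $\Phi$ in (7) has trace $mE_a$, so the constant associated with $\hat G$ is $\hat\Gamma=\Gamma+\frac12\varpi_bmE_a$.

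The matrix $\frac{1+\omega^2}2\hat G^*\hat G$ extends continuously to $\vartheta\in[0,\pi]$. Apply the dual form of (7) on a fine partition of this interval, and add a small multiple of the identity to the dual variables. This gives step functions $\Lambda_j$ and numbers $\tau_j>\frac1\pi\int_0^\pi\operatorname{tr}\Lambda_j$ with
$$\hat G^*\hat G\preceq\frac2{1+\omega^2}\operatorname{diag}(\Lambda_j(\vartheta)),\qquad \sum_jE_j\tau_j\le(1+\varepsilon)\hat\Gamma .$$
Take $p$ from Lemma 4, or $p=d$ if $r=\infty$. Lemma 3 gives filters $F_j$ with
$$\hat G^*\hat G\preceq\operatorname{diag}\Big(\frac{\tau_j}{p}F_j^*F_j\Big). \tag{11}$$
By conjugation, (11) also holds at negative frequencies.

*Step 2: ARRs.* Monitor $j$ runs $F_j$ and the filter $q^{(j)}$ of Lemma 2, which needs at most $d$ states. It tests
$$\|q^{(j)}(t)\|\le\int_0^te^{t'-t}\delta^{(j)}(t')\,dt',\qquad |\nu_i^T(F_jw^{(j)})(t)|\le\sqrt{E_j}\quad(i<r).$$
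For $r=\infty$, the second group is replaced by $\|(F_jw^{(j)})(t)\|^2\le E_j$. The monitor is sound by (4) and (9). Under an undetectable attack, $q$ is bounded, $\bar q\le k_b$, and
$$\|(F_jw^{(j)})(t)\|^2\le\frac{pE_j}{(1-\varepsilon)^4\kappa(d,r)} . \tag{12}$$

*Step 3: loss.* The state $\xi$ of $F_j$ is bounded, because $A$ is Hurwitz and
$$\tfrac{d}{dt}(\xi-Bq^{(j)})=A(\xi-Bq^{(j)})+(AB+B)q^{(j)} .$$
If the input is cut off at time $t$, the output energy of $F_j$ after $t$ is therefore bounded independently of $t$. Parseval's identity for the truncated input and (11) give
$$\int_0^t\|\hat Gw_a\|^2\le\sum_j\frac{\tau_j}p\int_0^t\|F_jw^{(j)}\|^2+O(1).$$
By (12),
$$\|\hat Gw_a\|_P^2\le\frac{(1+\varepsilon)\hat\Gamma}{(1-\varepsilon)^4\kappa(d,r)} .$$
Finally, (8) gives $\sqrt J\le\|Gw_a\|_P+\varpi_b\|q\|_P\le(1+\sqrt{\varpi_b})\|\hat Gw_a\|_P$. Taking $\varepsilon$ small completes the proof. ∎

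Theorems 1 and 2 together give the main result.

**Theorem 3.** Under Assumptions 1–3, as $\min\{d,r\}\to\infty$, with $r=\infty$ allowed,
$$\Gamma\le\liminf\kappa(d,r)J^*(d,r)\le\limsup\kappa(d,r)J^*(d,r)\le\Gamma_b .$$
If the costs are also quadratic, then
$$J^*(d,r)\sim\frac{\Gamma}{d(1-r^{-2/d})},\qquad J^*(d,\infty)\sim\frac\Gamma d,\qquad \inf_dJ^*(d,r)\sim\frac{\Gamma}{2\ln r}.$$

**Proof.** Only the last relation needs comment. The function $J^*(d,r)$ is nonincreasing in $d$, and $\kappa(d,r)\to2\ln r$ as $d\to\infty$. ∎

## 6 A countermeasure outside the linear class

The loss in Theorem 3 is not caused by a lack of information about healthy signals. It disappears if the signal is squared before it is accumulated, as in classical $L_2$ residual evaluation [2].

**Proposition 1.** Under Assumptions 1–3, the one-state monitor
$$\dot\xi=\|w^{(j)}\|^2,\qquad \xi(0)=0,\qquad \xi(t)\le E_j$$
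is sound. Every attack that it does not detect satisfies $y_r(t)\to y^*$ and $J=0$.

**Proof.** Soundness follows from (4). If no alarm occurs, then $w\in L_2$. The Lyapunov function of Appendix I satisfies $\frac d{dt}V(X)\le-cV(X)+C\|w\|^2$ for some $c,C>0$, so $V(X)\to0$. ∎

## 7 Example

Consider the vehicle network of [1]: a four-node ring with unit weights, $m=4$, and squared-distance costs, so that $H=2I$. Take $\eta=3$ and $E_j=E$. The Laplacian eigenvalues are $0,2,2,4$. The consensus mode is not excited, and the other modes have
$$G_\lambda(s)=-\frac{4\lambda s+\lambda^2}{s^2+(2+4\lambda)s+\lambda^2},\qquad \|G_\lambda\|_{H_2}^2=\frac{17\lambda^2}{4+8\lambda}.$$

**Case 1: one attacked channel.** By symmetry of the ring,
$$\Gamma=E\Big(2\cdot\frac{17}5+\frac{68}9\Big)=\frac{646}{45}E\approx14.4E .$$

**Case 2: four attacked channels.** We have
$$|G_4(\mathrm i\omega)|^{-2}=1+\frac{\omega^2(\omega^2+36)}{256\omega^2+256}\le1+\frac{\omega^2(\omega^2+28)}{64\omega^2+16}=|G_2(\mathrm i\omega)|^{-2}.$$
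Since $\operatorname{tr}\Phi=16E$, it follows that $\gamma\le16E|G_4|^2$. Equality holds for $\Phi=E\,uu^T\otimes I_4$ with $u=(1,-1,1,-1)^T$. Thus $\Gamma=1088E/9\approx120.9E$. Uncorrelated channels, $\Phi=EI$, would give only about $57.4E$.

For $d=100$, the values of $\kappa$ at $r=10$, $10^3$ and $10^6$ are about $4.5$, $12.9$ and $24.1$. One joint test has $\kappa=100$. By (1), separate ARRs cannot reach that value at any filter order unless $r\ge e^{50}$. These figures compare the leading terms of Theorem 3.

## 8 Conclusions

For quadratic costs and tracking errors confined to (4), the least loss that sound local linear monitors can guarantee is asymptotically $\Gamma/\kappa(d,r)$. For other smooth strongly convex costs, the order is the same and the constant lies between $\Gamma$ and $\Gamma_b$. No finite number of linear residuals gives zero loss, whereas one energy integrator does. We have not determined the rate of the $o(1)$ term, or the exact constant for nonquadratic costs at a fixed $k_b$.

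## Appendix I

**Proof of Lemma 2.** Choose $v^*$ with $Lv^*=-\nabla g(y^*)$. Let $\tilde y=y_r-y^*$, let $\tilde v$ be the projection of $v-v^*$ onto the range of $L$, and put $X=(\tilde y,\tilde v)$. Then (3) reads
$$\dot X=f(X)+B_aw_a+B_hz_h .$$
Here $B_a,B_h$ are constant, $z_h\in L_2$ collects the unattacked channels, and
$$f(X)=\big(-\nabla g(y^*+\tilde y)+\nabla g(y^*)-L\tilde v-(1+\eta)L\tilde y,\ \ L\tilde y\big)$$
is globally Lipschitz.

As in [16], use a Lyapunov function with a cross term, $V(X)=\frac12\|X\|^2+\alpha\tilde y^TL\tilde v$. Then
$$\nabla V^Tf\le-\mu\|\tilde y\|^2+\alpha\Big[-\|L\tilde v\|^2+(\ell+(1+\eta)\|L\|)\|\tilde y\|\|L\tilde v\|+\|L\|^2\|\tilde y\|^2\Big].$$
For small $\alpha>0$, $V$ is positive definite and the right side is at most $-c\|X\|^2$ with $c>0$. The same computation applies to the linearization, so $G$ is stable. Also, $sG(s)\to-(1+\eta)LI_a\ne0$ as $s\to\infty$.

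The variable $Y=X-B_aq$ satisfies $\dot Y=f(Y+B_aq)+B_aq+B_hz_h$. Hence
$$\tfrac d{dt}V(Y)\le-c'V(Y)+C(\|q\|^2+\|z_h\|^2).$$
After enlarging $C$, this gives $\limsup\|X(t)\|\le C\bar q$ and $\|X\|_P\le C\|q\|_P$.

Write $\nabla g(y_r)-\nabla g(y^*)=H\tilde y+e$. Then $\|e\|\le\psi(\|\tilde y\|)\|\tilde y\|$, where
$$\psi(s)=\max_{\|u\|\le s}\|\nabla^2g(y^*+u)-H\|$$
is continuous, bounded and zero at $0$. The difference $\tilde y-Gw_a$ is the response of the stable linearization to $e$, $z_h$ and the initial state. The last two contribute no power. So
$$\|\tilde y-Gw_a\|_P\le C'\psi(C\bar q)\|q\|_P,$$
which is (8) with $\varpi(s)=C'\psi(Cs)$. ∎

## Appendix II

Fix $0<\varepsilon<1/10$, and choose $\Omega$ with $\frac1\pi\int_0^\Omega\gamma>(1-\varepsilon)\Gamma$. Then choose $0<b\le\min\{b_0,k_b\}$ such that
$$b^2\Big(\frac1{2c^{(j)}}+\frac1\Omega\Big)<\varepsilon E_j\ \text{ for all }j,\qquad \varpi(b)\sqrt{2m\Omega E_a}\le\varepsilon\sqrt\Gamma . \tag{13}$$
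Put $E_j'=(1-\varepsilon)E_j$. Soundness is used through the following property.

**(S)** If $u$ is piecewise continuous on $[0,t]$, is bounded by $b$, and satisfies $\int_0^t\|u\|^2\le E_j'+b^2/\Omega$, then monitor $j$ with input $u$ raises no alarm at time $t$.

To see this, approximate $u$ in $L_2$ by $C^\infty$ signals that are bounded by $b$, equal $u(t)$ at $t$, and vanish shortly after $t$. Close approximations belong to $\Delta^{(j)}$ by (13), and the acceptance region at time $t$ is closed.

For $T\ge1/\Omega$, let $\mathcal T$ be the space of $\mathbb R^m$-valued trigonometric polynomials with frequencies $\omega_k=2\pi k/T\in(0,\Omega]$. Equip it with the norm $\|\cdot\|_2$ of $L_2[0,T]$. Define the grid
$$t_l=lT/M,\qquad 0\le l<M,\qquad M=\lceil\Omega T/\varepsilon\rceil\le2\Omega T/\varepsilon .$$
For a subspace $\mathcal V\subseteq\mathcal T$ with orthonormal basis $\phi_i$, put $\chi_{\mathcal V}(t)=\sum_i\|\phi_i(t)\|^2$. Then
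$$\chi_{\mathcal V}(t)\le\chi_{\mathcal T}(t)\le m\Omega,\qquad \sum_l\chi_{\mathcal V}(t_l)=\frac MT\dim\mathcal V . \tag{14}$$
The equality holds because $\chi_{\mathcal V}$ is a trigonometric polynomial of degree less than $M$. If $u$ is isotropic on $\mathcal V$ with variance $\sigma_0^2$, the sixth moment gives
$$\mathbb P(\|u(t)\|>b/2)\le15\,(2\sigma_0/b)^6\chi_{\mathcal V}(t)^3 . \tag{15}$$

We first treat the tests made at a single instant.

**Lemma 5.** Let $E',\beta>0$. There is $n_1$, independent of $T$, such that the following holds whenever $p\ge n_1$ and $n_1\le R\le\infty$. Let $\mathcal V\subseteq\mathcal S\subseteq\mathcal T$ be subspaces with $\dim\mathcal V=p$. Let $u$ be isotropic on $\mathcal S$ with variance $\sigma_0^2=(1-\varepsilon)E'/\kappa(p,R)$, and put
$$\mathcal B=\{u\in\mathcal S:\|u\|_\infty\le b\},\qquad \mathcal H=\{u\in\mathcal B:\|u\|_2^2\le E'\}.$$

(a) If $R=\infty$, the orthogonal projection $P_{\mathcal V}u$ lies in $\mathcal H$ with probability at least $1-\beta$.

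(b) If $R<\infty$ and $f_1,\dots,f_R\in\mathcal V$, there is a symmetric convex Borel set $K$ with $\mathbb P(u\in K)\ge1-\beta$ such that
$$|\langle f_i,u\rangle|\le h_i:=\max_{z\in\mathcal H}\langle f_i,z\rangle\qquad\text{for all }i\text{ and all }u\in K\cap\mathcal B .$$

**Proof.** Write $\kappa=\kappa(p,R)$. All limits below are taken as $p,R\to\infty$ and are uniform in $T$.

*Case 1: $p\le(\ln R)^2$, which includes $R=\infty$.* By (1), $\kappa\ge\sqrt p$ for $p\ge4$. Put $u'=P_{\mathcal V}u$. Lemma 1(d), (14) and (15) give
$$\mathbb P(u'\notin\mathcal B)\le\sum_l\mathbb P(\|u'(t_l)\|>b/2)=O(p/\kappa^3)\to0 .$$
By Chebyshev's inequality, with probability at least $1-2/(\varepsilon^2p)$,
$$\|u'\|_2^2\le(1+\varepsilon)p\sigma_0^2=(1-\varepsilon^2)E'p/\kappa . \tag{16}$$
For $R=\infty$ we have $\kappa=p$, and (a) follows.

For (b), take $K=\{u:|\langle f_i,u\rangle|\le h_i\text{ for all }i\}$. The convex set $\{z\in\mathcal V\cap\mathcal B:\langle f_i,z\rangle>h_i\}$ misses the ball of radius $\sqrt{E'}$, by the definition of $h_i$. It therefore lies in a half-space $\langle\nu_i,z\rangle\ge\sqrt{E'}$, with $\nu_i\in\mathcal V$ a unit vector.

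Suppose that $u\notin K$, that $u'\in\mathcal B$, and that (16) holds. Since $\langle f_i,u\rangle=\langle f_i,u'\rangle$, some $i$ satisfies
$$\langle\nu_i,u'/\|u'\|_2\rangle^2\ge(1+\varepsilon^2)\kappa/p .$$
We use Lemma 1(c), Bernoulli's inequality and the identity $1-\kappa/p=R^{-2/p}$. They bound the probability of this event by
$$R\big(1-(1+\varepsilon^2)\kappa/p\big)_+^{(p-1)/2}\le R^{\,1-(1+\varepsilon^2)(p-1)/p}\to0 .$$

*Case 2: $p>(\ln R)^2$.* By (1), $\kappa\ge2\ln R-2$. As before, $\{z\in\mathcal B:\langle f_i,z\rangle>h_i\}$ lies in a half-space $\langle\nu_i,z\rangle\ge\sqrt{E'}$, now with a unit vector $\nu_i\in\mathcal S$. The set $K=\{u:|\langle\nu_i,u\rangle|<\sqrt{E'}\text{ for all }i\}$ gives the required inequalities on $K\cap\mathcal B$, and
$$\mathbb P(u\notin K)\le2R\,e^{-E'/(2\sigma_0^2)}\le2R\,(e/R)^{1/(1-\varepsilon)}\to0 .$$
This proves the lemma. ∎

**Proof of Theorem 1.** Fix a finite set $\mathcal N$ of unit vectors such that $\max_{\nu\in\mathcal N}|\nu^Te|\ge(1-\varepsilon)\|e\|$ for all $e\in\mathbb R^m$. Put
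$$p=d+m,\qquad R=r|\mathcal N|,\qquad \sigma^2=\frac{(1-\varepsilon)^2}{\kappa(p,R)},\qquad c_0=\frac{\varepsilon^2(1-\varepsilon)\Gamma}{4\|G\|_\infty^2E_a}.$$
Choose $\beta\in(0,1)$ with
$$(1-\beta)^{4N\Omega/\varepsilon}>e^{-c_0}. \tag{17}$$
This choice does not depend on $d$, $r$ or the monitors. Next take $d$ and $r$ large. Finally, once the monitors are given, take $T$ large.

*Step 1: a random signal that resets the filters.* Fix a block $[t^0,t^0+T)$ with $t^0\in\{T,2T,\dots\}$, and measure time within it from $t^0$. Let $\mathcal S_j\subseteq\mathcal T$ consist of the inputs that take the state of filter $j$ from zero at the start of the block to zero at its end. This subspace has codimension at most $d$.

Let $\Phi_k$ maximize (7) at $\omega_k$. Let the $Z_k$ be independent circular complex Gaussian vectors with covariances $2\sigma^2\Phi_k$, and put
$$\hat u(t)=\sqrt{2/T}\,\sum_k\operatorname{Re}(Z_ke^{\mathrm i\omega_kt}),\qquad u^{(j)}=P_{\mathcal S_j}\hat u^{(j)} .$$
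The vector $u$ is jointly Gaussian. Since $(\Phi_k)_{jj}=E_jI_m$, each $u^{(j)}$ is isotropic on $\mathcal S_j$ with variance
$$\sigma^2E_j=(1-\varepsilon)E_j'/\kappa(p,R).$$
Let $\mathcal B_j$ and $\mathcal H_j$ be the sets of Lemma 5 for $\mathcal S_j$ and $E'_j$.

*Step 2: damage.* Let $Q(u)$ be the energy, over one period, of the periodic response of $G$ to $u$. Then
$$\mathbb EQ(\hat u)=2\sigma^2\sum_k\gamma(\omega_k),\qquad \mathbb EQ(\hat u-u)\le\|G\|_\infty^2\,d\,\sigma^2E_a .$$
The first quantity, divided by $T$, tends to $\frac{\sigma^2}\pi\int_0^\Omega\gamma$. The second is bounded in $T$. By Minkowski's inequality, $\mathbb EQ(u)\ge(1-\varepsilon)\sigma^2\Gamma T$ for large $T$, uniformly over the blocks.

By the Cauchy–Schwarz inequality, the covariance of $u$ is at most $\sigma^2E_aI$. Lemma 1(b), with $\bar\lambda=\|G\|_\infty^2\sigma^2E_a$, gives
$$\mathbb P\big(Q(u)<(1-\varepsilon)^2\sigma^2\Gamma T\big)\le e^{-c_0T}. \tag{18}$$

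*Step 3: convex conditions that prevent alarms.* We define symmetric convex sets $K_{jl}\subseteq\mathcal S_j$, each of probability at least $1-\beta$. They will have the following property: if $u^{(j)}\in\mathcal B_j\cap\bigcap_lK_{jl}$ and the filter starts the block at zero, then the input $(1-\varepsilon)^2u^{(j)}$ raises no alarm on the block.

Suppose first that $r=\infty$. The filter state at local time $t_l$ consists of $d$ linear functionals on $\mathcal S_j$. Let $\mathcal V_{jl}\subseteq\mathcal S_j$ have dimension $p$ and contain the vectors that represent them. Put
$$K_{jl}=\{z\in\mathcal S_j:P_{\mathcal V_{jl}}z\in\mathcal H_j\}.$$
Lemma 5(a) gives the probability bound.

Now let $z\in\mathcal B_j\cap\bigcap_lK_{jl}$ and $t_l\le t<t_l+T/M$. Consider the signal that is zero before the block, equals $P_{\mathcal V_{jl}}z$ on $[0,t_l)$, and equals $z$ on $[t_l,t]$. At time $t$ it has the same filter state and the same input value as $z$, and it satisfies (S). So $z$ raises no alarm at $t$. By convexity and symmetry, this applies to $z=(1-\varepsilon)^2u^{(j)}$.

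Suppose next that $r<\infty$. Choose $T$ so that no number $2\pi\mathrm ik/T$ with integer $k\ne0$ is an eigenvalue of any filter. This excludes only countably many values. For $z\in\mathcal S_j$, the state $\xi$ is $T$-periodic, and its Fourier coefficients satisfy $(\mathrm i\omega_kI-A)\hat\xi_k=0$ for $|\omega_k|>\Omega$. Each residual $e_{i,z}=C_i\xi+D_iz$ is therefore a trigonometric polynomial with frequencies at most $\Omega$.

Put $\bar\theta_i=\max_{z\in\mathcal H_j}\|e_{i,z}\|_\infty$. The filter is time invariant, so any $z\in\mathcal H_j$ can be delayed until its peak residual occurs at any prescribed absolute time $t\ge T$. By (S),
$$\theta_i(t)\ge\bar\theta_i\qquad\text{for all }t\ge T. \tag{19}$$

For fixed $l$, consider the $R$ functionals $z\mapsto\nu^Te_{i,z}(t_l)$, with $\nu\in\mathcal N$ and $i\le r$. They depend only on $(\xi(t_l),z(t_l))$, so they span a space of dimension at most $p$. Their maxima over $\mathcal H_j$ are at most $\bar\theta_i$. Let $K_{jl}$ be the set given by Lemma 5(b).

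For $z\in\mathcal B_j\cap\bigcap_lK_{jl}$, the choice of $\mathcal N$ and Lemma 1(d) give $(1-\varepsilon)^2\|e_{i,z}\|_\infty\le\bar\theta_i$. Together with (19), this proves the required property.

*Step 4: selecting a realization.* Consider the events
$$u^{(j)}\in K_{jl},\qquad \|u^{(j)}(t_l)\|\le b/2\qquad(j\in\mathbf N_a,\ 0\le l<M),$$
and the event $\|u\|_2^2\le2\sigma^2m\Omega E_aT$. All of them are symmetric convex conditions on $u$.

For large $d$ and $r$, each amplitude event has probability at least $1-\beta$, by (14) and (15). The last event has probability at least $\frac12$, by Markov's inequality. By Lemma 1(a) and (17), all the events occur together with probability at least
$$\tfrac12(1-\beta)^{4N\Omega T/\varepsilon}>e^{-c_0T}$$
for large $T$. In view of (18), some realization satisfies all of them and has $Q(u)\ge(1-\varepsilon)^2\sigma^2\Gamma T$. By Lemma 1(d), it also has $u^{(j)}\in\mathcal B_j$.

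*Step 5: the attack.* Put $w_a=0$ on $[0,T)$. On each later block, put $w_a=(1-\varepsilon)^2u$, with $u$ from Step 4. For finite $r$, the same $u$ serves on every block. All filter states return to zero at the end of each block, so by Step 3 the attack is never detected.

On each block, $Gw_a$ differs from the periodic response by a transient. Since the input is bounded and $G$ is stable, the $L_2$ norm of this transient is at most $Cb$, with $C$ independent of $T$. Hence
$$\|Gw_a\|_P\ge(1-\varepsilon)^3\sigma\sqrt\Gamma-Cb/\sqrt T .$$
Moreover, $\bar q\le b$ and $\|q\|_P\le\|w_a\|_P\le\sigma\sqrt{2m\Omega E_a}$. By (8) and (13), $\sqrt J\ge(1-5\varepsilon)\sigma\sqrt\Gamma$ for large $T$.

Finally, $\kappa(p,R)\le(1+\varepsilon)\kappa(d,r)$ for large $d$ and $r$. This follows from (2), and is immediate when $r=\infty$. Therefore
$$J\ge\frac{(1-5\varepsilon)^2(1-\varepsilon)^2}{1+\varepsilon}\,\frac{\Gamma}{\kappa(d,r)} .$$
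Taking $\varepsilon$ small proves the theorem. ∎

## Appendix III

**Proof of Lemma 3.** Put $\zeta=(1-s)/(1+s)$, so that $\zeta=e^{-\mathrm i\vartheta}$ at $s=\mathrm i\omega$.

*Step 1: directions.* The unitary group is path connected. So there is a continuous unitary function $U$ on $[0,\pi]$, with $U(0)=U(\pi)=I$, such that $U\Lambda U^*$ is diagonal outside arbitrarily short intervals around the jumps and endpoints.

Choose continuous functions $\rho_1,\dots,\rho_m$ as follows. Outside the short intervals, they exceed the diagonal entries of $U\Lambda U^*$ by a margin $3\varsigma>0$. On the short intervals, they exceed $\max\|\Lambda\|+3\varsigma$. If the intervals and $\varsigma$ are small enough, this can be done with
$$U^*\operatorname{diag}(\rho_l)\,U\succeq\Lambda+3\varsigma I,\qquad \sum_l\bar\rho_l<\tau,\qquad \bar\rho_l:=\frac1\pi\int_0^\pi\rho_l .$$

Extend these functions to the circle by $U(-\vartheta)=\overline{U(\vartheta)}$ and $\rho_l(-\vartheta)=\rho_l(\vartheta)$. The Fejér means $U_n$ of $U$ have real coefficients, have norm at most $1$, and converge uniformly to $U$. Thus $W=\zeta^nU_n$ is a real polynomial matrix in $\zeta$, and hence a stable proper transfer matrix. Fix $n$ so large that
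$$\|W\|_\infty\le1,\qquad W^*\operatorname{diag}(\rho_l)\,W\succeq\Lambda+2\varsigma I\quad\text{on }[0,\pi]. \tag{20}$$

*Step 2: frequencies.* Let $\alpha_1,\dots,\alpha_k$ be a list of points in the open unit disc that is closed under conjugation. The Takenaka–Malmquist functions
$$\phi_i(s)=\frac{\sqrt2}{1+s}\,\frac{\sqrt{1-|\alpha_i|^2}}{1-\bar\alpha_i\zeta}\prod_{h<i}\frac{\zeta-\alpha_h}{1-\bar\alpha_h\zeta}$$
are orthonormal in $H_2$ [14]. They span the strictly proper rational functions with a fixed real Hurwitz denominator of degree $k$. This space has a real orthonormal basis, which is realized by a single-input filter bank with $k$ states. The squared gain of the bank does not depend on the basis, and equals
$$\frac2{1+\omega^2}\,P(\vartheta),\qquad P(\vartheta)=\sum_{i=1}^k\frac{1-|\alpha_i|^2}{|e^{-\mathrm i\vartheta}-\alpha_i|^2}.$$

Fix a radius $\varrho<1$ at which the Poisson integral of every $\rho_l$ is uniformly within $\varsigma$ of $\rho_l$. For bank $l$, take $k_l=2\lfloor p\bar\rho_l/(2\tau)\rfloor$ points $\varrho e^{\pm\mathrm i\vartheta_i}$, where the $\vartheta_i$ are equally spaced quantiles of the density proportional to $\rho_l$ on $[0,\pi]$. Let $P_l$ be the corresponding sum. As $p\to\infty$, $(\tau/p)P_l$ converges uniformly to that Poisson integral. So for large $p$,
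$$(\tau/p)P_l\ge\rho_l-2\varsigma . \tag{21}$$

*Step 3: the filter.* Let $F$ feed the $l$th output of $W$ into bank $l$, and pad its outputs with zeros to obtain $p$ of them. The order of $W$ is fixed and $\sum_lk_l\le p\sum_l\bar\rho_l/\tau$. Hence $F$ has at most $p-m$ states for large $p$.

Bessel's inequality and $\|W\|_\infty\le1$ give
$$\|(Fw)(t)\|^2\le\int_0^t\|Ww\|^2\le\int_0^t\|w\|^2,$$
which is (9). Finally, $F^*F=\frac2{1+\omega^2}W^*\operatorname{diag}(P_l)\,W$, so (20) and (21) give (10). ∎
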